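# A critical dimension for isotropic Gaussian subordinated processes at the boundary of long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed, possibly noisy, transformation of the modulus of an $\ell$-dimensional fractional Gaussian noise with Hurst index $3/4$. At this index, sample moments behave alike in all dimensions. We show that the process itself changes its nature at $\ell=4$. If $\ell\le3$, no nondegenerate transformation is strongly mixing, and the Fisher information of $T$ observations about the squared mean of the latent noise, at zero, has order $T$. If $\ell\ge5$ and the transformation is nondegenerate but sufficiently weak, the process is absolutely regular and the information is asymptotic to $16T/(9(\ell-4)\log T)$. This covers exceedances of high levels and power measurements in strong noise. Consequently, sample averages that respond to the parameter have asymptotic efficiency $1-4/\ell$ for weak transformations with $\ell\ge5$, and efficiency zero for all transformations with $\ell\le4$. Mixing for $\ell=4$ remains open. The main tool is a multiscale comparison of experiments that loses no Fisher information to leading order.

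## 1 Introduction

Many estimators for stationary time series are smooth functions of a few sample moments. One example is the unmixing estimator of blind source separation, which diagonalizes a covariance matrix and an autocovariance matrix simultaneously. Lietzén, Viitasaari and Ilmonen (2020) studied it for complex-valued components that are functions of latent Gaussian processes, under both short- and long-range dependence. They set aside the boundary between these regimes, where the Hermite rank $q$ and the Hurst index $H$ satisfy $q(2H-2)=-1$ and the expected rate is $\sqrt{T/\log T}$. They also pointed out that the Hermite rank of a function says little about the ranks of its transformations.

Limit theorems for a few moments therefore leave two questions open. Is a process at the boundary weakly dependent? Do its sample moments capture the information in the data?

We study these questions for functions of the modulus of an $\mathbb R^\ell$-valued fractional Gaussian noise with $H=3/4$. A $\mathbb C^d$-valued noise corresponds to $\ell=2d$. Let $J_T$ be the Fisher information about the squared mean of the noise, at zero. Both answers depend on $\ell$, which Hermite ranks do not see.

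| Case | $J_T$ | Efficiency of sample averages | Dependence |
|---|---|---|---|
| $\ell\le3$, any nondegenerate transformation | order $T$ | $0$ | not strongly mixing |
| $\ell=4$, any nondegenerate transformation | $\gg T/\log T$ | $0$ | open |
| $\ell\ge5$, weak nondegenerate transformation | $\sim\frac{16}{9(\ell-4)}\frac{T}{\log T}$ | $1-4/\ell$ | absolutely regular |

Two effects compete. Distant blocks of observations are positively correlated, which makes them partly redundant. Their product, however, responds to the latent mean and supplies new information. At $H=3/4$ both effects grow logarithmically, with coefficients $2$ and $8/\ell$. Informally, the information $g$ per observation at scale $L$ obeys
$$\frac{dg}{d\log L}=-\Big(2-\frac8\ell\Big)g^2. \tag{1.1}$$
The main difficulty is the upper bound, which must hold for all statistics and at all scales.

Rosenblatt (1961) showed that the square of a Gaussian sequence with $H>3/4$ need not be strongly mixing. Bai and Taqqu (2016) ruled out strong mixing whenever a polynomial of the process has rank $q$ with $q(2H-2)>-1$; see also Bai and Taqqu (2018). In our setting no such statistic exists. The boundary central limit theorem for averages is due to Breuer and Major (1983). We have not found the dependence on dimension, the constant $\ell-4$, or mixing at $H=3/4$ in the literature.

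Several ideas come from other areas. Equations of the form (1.1) appear in non-rigorous replica calculations for weakly measured critical systems; see Nahum and Jacobsen (2025) and, for related work, Wiese, Das and Nahum (2026). On trees, Janson and Mossel (2004) found the threshold for weak observations, and Sly (2011) showed that the sign of a quadratic term governs the behavior near that threshold. We use the less noisy order of channels, its tensorization and the comparison with erasures, as in Makur and Polyanskiy (2018) and Polyanskiy and Wu (2020). Gu, Roozbehani and Polyanskiy (2020) iterated such comparisons on trees. Finite range decompositions are standard; see Brydges, Guadagni and Mitter (2004). Comparison with erasures alone would lose a factor at every scale. We avoid this loss by replacing a weak observation with a rare, strong, slightly asymmetric bit that has the same Fisher information.

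Section 2 recalls definitions, and Section 3 introduces the model. Section 4 states the results and Section 5 gives examples. The proofs are in the Appendix.

## 2 Mixing coefficients and fractional Gaussian noise

For a stationary process $(z_t)$, let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(z_t:t\le0)$ and $B\in\sigma(z_t:t\ge n)$. Let
$$\beta(n)=\sup d_{TV}\big(\mathcal L(z_{A_-},z_{A_+}),\ \mathcal L(z_{A_-})\otimes\mathcal L(z_{A_+})\big),$$
where the supremum is over finite sets $A_-\subset(-\infty,0]$ and $A_+\subset[n,\infty)$. The process is *strongly mixing* if $\alpha(n)\to0$ and *absolutely regular* if $\beta(n)\to0$. The second property implies the first. Bounded functions of the two halves satisfy $|\mathrm{Cov}(F,G)|\le4\alpha(n)\|F\|_\infty\|G\|_\infty$. See Bradley (2005) for background.

Throughout, $(\eta_t)_{t\in\mathbb Z}$ is a centered $\mathbb R^\ell$-valued Gaussian process with independent coordinates, each with autocovariance
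$$r(t)=\tfrac12\big(|t+1|^{3/2}-2|t|^{3/2}+|t-1|^{3/2}\big)\sim\tfrac38|t|^{-1/2}.$$
Its spectral density is comparable to $|x|^{-1/2}$ on $[-\pi,\pi]$. By Helson and Szegő (1960), the correlation between a linear functional of $(\eta_t)_{t\le0}$ and one of $(\eta_t)_{t\ge1}$ is at most some $\varrho<1$. The inequality of Nelson (1973) then gives, for arbitrary functions $F$ and $G$ of these two halves,
$$|\mathbb E[FG]|\le\|F\|_p\|G\|_p,\qquad p=1+\varrho<2. \tag{2.1}$$

## 3 Isotropic subordination model

**Definition 3.1.** The process $(z_t)$ follows the *isotropic subordination model* of dimension $\ell$ if
$$z_t=f(|\eta_t|,\varepsilon_t),$$
where $f$ is measurable and complex-valued, the $\varepsilon_t$ are i.i.d. and independent of $\eta$, and $z_0$ is not independent of $\eta_0$.

The function $f$ may ignore its second argument. No moments or smoothness are assumed.

If $\eta_t$ is replaced by $\eta_t+\mu$, the law of $(z_t)$ depends only on $\vartheta=|\mu|^2$. For finitely many observations, the likelihood ratio is a conditional expectation of a rotation average of Gaussian likelihood ratios. It is therefore differentiable in $L^2$ at $\vartheta=0$. For a real, nonconstant, square integrable statistic $F$, write
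$$\dot F=\partial_\vartheta\mathbb E_\vartheta F\big|_{\vartheta=0},\qquad J(F)=\frac{\dot F^2}{\mathrm{Var}\,F}.$$
The Fisher information of $z_1,\dots,z_T$ at $\vartheta=0$ is $J_T=\sup J(F)$, the supremum being over functions of these observations. The ratio $J(F)/J_T$ is the *efficiency* of $F$.

**Definition 3.2.** The *strength* of the transformation is
$$\delta(f)=\sup_{0\le s\le1}\mathrm{Var}\,\mathbb E\big[e^{-s|\eta_0|^2}\,\big|\,z_0\big].$$

## 4 Information and asymptotic properties

We begin with sample averages, whose behavior is classical and has the same form in all dimensions.

**Proposition 4.1.** *Let $(z_t)$ satisfy Definition 3.1, and let $F_t=F(z_t,\dots,z_{t+\tau})$ be real and square integrable. Then $t\,\mathrm{Cov}(F_0,F_t)\to\frac{9\ell}{32}\dot F^2$. If $\dot F\ne0$, then*
$$J\Big(\frac1T\sum_{t=1}^{T-\tau}F_t\Big)\sim\frac{16}{9\ell}\,\frac T{\log T}.$$
*A bounded $F$ with $\dot F\neq0$ exists for some $\tau$.*

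### 4.1 Arbitrary transformations

**Theorem 4.2.** *Let $(z_t)$ satisfy Definition 3.1.*

1. *If $\ell\le3$, then $(z_t)$ is not strongly mixing, and $J_T\asymp T$ as $T\to\infty$.*
2. *If $\ell=4$, then $J_T\log T/T\to\infty$.*
3. *If $\ell\ge5$, then $\liminf J_T\log T/T\ge16/(9(\ell-4))$.*

### 4.2 Weak transformations above dimension four

The following theorem is the main result.

**Theorem 4.3.** *For every $\ell\ge5$ there is $\delta_\ell>0$ with the following property. If $(z_t)$ satisfies Definition 3.1 and $\delta(f)\le\delta_\ell$, then*
$$J_T\sim\frac{16}{9(\ell-4)}\,\frac T{\log T}\qquad\text{and}\qquad\beta(n)\le(\log n)^{-1/2+o(1)}.$$

The constant does not depend on $f$. Weakening such a transformation further costs no information asymptotically, as long as it stays nondegenerate. Together with Proposition 4.1, the two theorems give the efficiency of sample averages.

**Corollary 4.4.** *A sample average as in Proposition 4.1, with $\dot F\ne0$, has asymptotic efficiency zero if $\ell\le4$. If $\ell\ge5$, its asymptotic efficiency is at most $1-4/\ell$, with equality when $\delta(f)\le\delta_\ell$.*

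### 4.3 Notes on the remaining cases

For $\ell=4$ the right-hand side of (1.1) vanishes, and our estimates do not decide whether mixing is possible. For $\ell\ge5$, we do not know whether Theorem 4.3 holds without the condition on $\delta(f)$, for instance for $z_t=|\eta_t|$.

## 5 Examples

The strength tends to zero as $u\to\infty$ for the exceedance processes $\mathbb 1\{|\eta_t|>u\}$ and $(|\eta_t|-u)_+$. The same holds for the noisy power $|\eta_t|^2+u\varepsilon_t$ with standard Gaussian $\varepsilon_t$. By Proposition 4.1, all three have autocovariances asymptotic to $c/t$ with $c>0$. For large $u$, they are absolutely regular when $\eta$ is $\mathbb C^3$-valued. They are never strongly mixing when $\eta$ is $\mathbb C$-valued.

The strength also tends to zero, uniformly, for functions of the fractional part of $u|\eta_t|$. Hence Theorem 4.3 covers processes with any nondegenerate marginal distribution.

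Finally, let $\mathbf x_t=\mathbf A\mathbf z_t+\boldsymbol\mu$ follow the temporally uncorrelated components model of Lietzén et al. (2020). Suppose that the components are independent, have finite fourth moments, and satisfy Definition 3.1 with dimensions $\ell_j$. By Proposition 4.1 and their Lemma 4.4, the unmixing estimator has error $O_p(\sqrt{\log T/T})$, up to phase shifts, for all dimensions. Yet $\mathbf x$ is not strongly mixing if some $\ell_j\le3$. It is absolutely regular if all components satisfy Theorem 4.3, since $\beta(n)$ is subadditive over independent processes.

## A Appendix

Put $b=\sqrt{8/\ell}$ and $\kappa=2-b^2$. Unless stated otherwise, constants $c,C$ depend only on $\ell$. For chaos expansions, the diagram formula and the Cameron–Martin formula, see Janson (1997).

### A.1 Gaussian functionals

**Decomposition of the noise.** Fix an even probability density $\chi$ supported in $[-\frac12,\frac12]$ with $|\hat\chi(x)|\le Ce^{-|x|^{2/3}}$, for example a suitable Gevrey bump. Let $v$ be a positive multiple of the product of $\chi*\chi$ and the inverse Fourier transform of $e^{-\sqrt{|x|}}$. Then $v$ is even and supported in $[-1,1]$. Subadditivity of the square root gives $\hat v(x)\asymp e^{-\sqrt{|x|}}$.

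For an $\mathbb R^\ell$-valued white noise $W$, set
$$U(t)=\int_1^2\!\!\int_0^1v\Big(\frac{t-s}L\Big)L^{-5/4}\,W(ds\,dL),\qquad \xi(t)=\sum_{i,n\in\mathbb Z}2^{-i/4}U_{i,n}(2^{-i}t-n),$$
where the $U_{i,n}$ are independent copies of $U$. We call the terms *pieces*. The piece $(i,n)$ has *scale* $2^i$ and *support* $2^i[n-2,n+3]$.

Each coordinate of the generalized process $\xi$ has covariance $\int_0^\infty(v*v)(t/L)L^{-3/2}dL$. We normalize $v$ so that this equals $|t|^{-1/2}$. Then we may take $\eta_t=\sqrt{3/8}\int_{t-1}^t\xi$. Let $m$ be the sum of the pieces with $i\ge0$. Its covariance is also $|t|^{-1/2}$ for $|t|\ge2$.

**Cameron–Martin norms.** Let $X$ be $\xi$, or $m$, or the sum of the pieces with $0\le i\le i_0$. Its spectral density is at least $ce^{-3\sqrt{|x|}}$. Write $\|u\|_I$ for the Cameron–Martin norm of a function $u$ with respect to $X|_I$. A *short set* is a union of at most two intervals of length at most $300$.

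For $u(t)=\int e^{itx}\hat u(dx)$, put $\|u\|_*=\int e^{2\sqrt{|x|}}|\hat u|(dx)$. This norm is submultiplicative, and for short $I$,
$$\|u\|_I\le C\|u\|_*. \tag{A.1}$$
To see this, convolve $\chi$ with an indicator to get a cutoff $\chi_I$ equal to one on $I$. Then $\|u\|_I^2\le C\int|\widehat{\chi_Iu}|^2e^{3\sqrt{|x|}}dx$, and Minkowski's inequality gives (A.1). In particular, $\|(t-t_0)^j\|_I\le C^{j+1}$ on a short interval containing $t_0$. On a long interval, the same proof gives $\|1\|_I\le C|I|$.

**Responses.** The *response* of a functional $F$ of $X|_I$ is
$$a(F)=\sqrt{\ell/2}\;\partial_s^2\,\mathbb EF(X+se_1)\big|_{s=0}=\mathbb E[FB_I],\qquad B_I=\sqrt{\ell/2}\,(Z^2-\mathbb EZ^2), \tag{A.2}$$
where $Z$ is the Cameron–Martin variable of the constant function $e_1$. Thus $|a(F)|\le C_p\|F\|_p$ for short $I$ and $p>1$. The rescaling $X\mapsto L^{1/4}X(L\,\cdot)$ divides responses by $\sqrt L$. For a statistic of $(z_t)$ we have $\vartheta=3s^2/8$, so
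$$a(F)^2=\tfrac{9\ell}{32}\dot F^2. \tag{A.3}$$

A functional is *invariant* if $F(OX)=F(X)$ for all orthogonal matrices $O$. Statistics of $(z_t)$ become invariant functionals after averaging over $(\varepsilon_t)$. This averaging preserves responses and joint moments of statistics with disjoint windows, and it does not increase norms. Hence (2.1) and the next lemma apply to such statistics.

**Lemma A.1.** *Let $X$ be $\xi$ or $m$, and let $2\le n\le4$. Let $F_1,\dots,F_n\in L^n$ be invariant functionals on short intervals with left endpoints $t_j$. Put $e_{ij}=|t_i-t_j|^{-1/2}$ and $d=\min_{i\ne j}|t_i-t_j|$. If $d\ge C$, then*
$$\mathrm{cum}(F_1,\dots,F_n)=\Big[\big(\tfrac2\ell\big)^{n/2-1}\prod_ja(F_j)+O\Big(d^{-1/2}\prod_j\|F_j\|_2\Big)\Big]\sum_\pi\prod_je_{j\pi(j)},$$
*where $\pi$ runs over the $n$-cycles. For centered $F_1,F_2\in L^4$,*
$$\begin{aligned}\mathbb E[F_1F_2]&=a(F_1)a(F_2)\,d^{-1}+O(d^{-3/2}\|F_1\|_2\|F_2\|_2),\\ a(F_1F_2)&=b\,a(F_1)a(F_2)\,d^{-1/2}+O(d^{-1}\|F_1\|_2\|F_2\|_2).\end{aligned} \tag{A.4}$$
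*With $L^4$ norms in the errors, (A.4) holds for all $d\ge1$.*

*Proof.* Expand $|t_i-t_j+t-s|^{-1/2}$ in powers of $s$ and $t$. By the bound on monomials, the cross-covariance between the Gaussian spaces of two intervals is the constant kernel $e_{ij}$ plus a form of Hilbert–Schmidt norm $O(e_{ij}^3)$.

Invariant functionals are even. The diagram formula therefore writes the cumulant as a sum over connected loopless multigraphs with even degrees $q_j$. Let $k_{ij}$ be the edge multiplicities. Since $q_j!/\prod_ik_{ij}!\le3^{q_j}$, a graph contributes at most $\prod_j\|F_j\|_2\prod_{i<j}(Ce_{ij})^{k_{ij}}$. This bound also extends the formula from polynomials to $L^n$.

Put $e_{ii}=d^{-1/2}$. Then $e_{ij}e_{jk}\le2d^{-1/2}e_{ik}$ for all $i,j,k$. In a graph with $N$ edges, follow an Eulerian circuit and delete repeated visits one at a time. This bounds $\prod e_{ij}^{k_{ij}}$ by $(2d^{-1/2})^{N-n}$ times the product along an $n$-cycle. There are at most $(N+1)^6$ such graphs, so all graphs with $N>n$ fit in the error term.

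The graphs with $N=n$ are cycles, and in them we may replace each cross-covariance by its constant part. By invariance, the Hessian of $\mu\mapsto\mathbb EF_j(X+\mu)$ at zero is $\sqrt{2/\ell}\,a(F_j)$ times the identity. The cycles therefore give the cumulant of the variables $(2\ell)^{-1/2}a(F_j)|Y_j|^2$, where the $Y_j$ are Gaussian vectors with cross-covariances $e_{ij}\mathbf I_\ell$. This is the stated main term.

The first line of (A.4) is the case $n=2$. For the second, fix $F_3$ with $a(F_3)\ne0$ and translate it to infinity in the identity $\mathrm{Cov}(F_1F_2,F_3)=\mathrm{cum}(F_1,F_2,F_3)$. Apply the case $n=2$, after rescaling, on the left, and the case $n=3$ on the right. For bounded $d$, use (A.2) and Hölder's inequality. ∎

*Proof of Proposition 4.1.* Lemma A.1 and rescaling give $t\,\mathrm{Cov}(F_0,F_t)\to a(F)^2$. If $a(F)\neq0$, the average has variance asymptotic to $2a(F)^2\log T/T$. Now use (A.3).

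For existence, choose a bounded $\phi$ such that $\mathbb E[\phi(z_0)\mid\eta_0]$ is centered and nonzero, with Hermite rank $q$. Let $\Psi(\mu)=\mathbb E_\vartheta\phi(z_0)$ and $F=\phi(z_0)\phi(z_\tau)$. Mehler's formula gives $\mathbb E_\vartheta F=\sum_kr(\tau)^k|\nabla^k\Psi(\mu)|^2/k!$. Taking the Laplacian at $\mu=0$ gives
$$\ell\dot F=\frac{r(\tau)^{q-1}}{(q-1)!}|\nabla^q\Psi(0)|^2+O(r(\tau)^q),$$
which is positive for large $\tau$. ∎

### A.2 Lower bounds

Take $p$ from (2.1), and fix $C_*$ with $C_*(2/p-1)\ge11$. Let $G$ be a centered function of $z_1,\dots,z_n$, and let $G_i$ be its shift by $in$. We call $G$ an *$(n,g)$-detector* if
$$|G|\le g^{-C_*},\qquad a(G)=\sqrt{ng},\qquad\sum_{|i|\le g^{-10}}|\mathbb E[G_0G_i]|\le1.$$

**Lemma A.2.** *There is $C_0$ such that the following holds for small $\theta>0$ and $g\le g(\theta)$. If an $(n,g)$-detector exists, then so does an $(Nn,g')$-detector, where*
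$$N=\lceil e^{\theta/g}\rceil,\qquad g'=g\min\{1,\ 1-\kappa\theta-C_0\theta^2\}.$$

*Proof.* Rescale time so that $G$ lives on a unit interval. Here $o(1)$ refers to $g\to0$ with $\theta$ fixed, so powers of $1/g$ are $N^{o(1)}$. Put $M=g^{-10}$, $c_{ij}=\mathbb E[G_iG_j]$ and $e_{ij}=(1\vee|i-j|)^{-1/2}$. All indices below are at most $5MN$ in absolute value, so $\sum_je_{ij}^2\le C\log N$. For $|i-j|>M$, (A.4) gives $c_{ij}=(g+O(g^5))e_{ij}^2$. Hence
$$\sum_j|c_{ij}|\le1+2\theta+o(1). \tag{A.5}$$

Let $\mathcal P_x$ be the set of pairs $i<j$ in $[xN,(x+1)N)$ with $j-i\ge N^\theta$. Define
$$P_x=\sum_{xN\le i<(x+1)N}G_i,\qquad Q_x=\sum_{\mathcal P_x}e_{ij}(G_iG_j-c_{ij}),\qquad S_x=\frac{P_x+b\sqrt g\,Q_x}{\sqrt N}.$$
Since $\sum_{\mathcal P_0}e_{ij}^2=(1-\theta+o(1))N\log N$, (A.4) yields
$$a(S_0)=\sqrt{Ng}\,\big(1+b^2\theta(1-\theta)+o(1)\big). \tag{A.6}$$
We claim that
$$\sum_{|x|\le2M}|\mathbb E[S_0S_x]|\le1+2\theta+b^2\theta+C\theta^2+o(1). \tag{A.7}$$
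The terms $\mathbb E[P_0P_x]$ contribute at most the bound (A.5).

The mixed terms are sums of $e_{ij}\,\mathrm{cum}(G_i,G_j,G_k)$. If $k$ is farther than $M$ from both $i$ and $j$, Lemma A.1 bounds the cumulant by $Cg^{3/2}e_{ij}e_{jk}e_{ki}$. These terms sum to at most $Cg^{3/2}N\log^2N$ and contribute $C\theta^2$. If $|k-i|\le M$, the cumulant is $\mathrm{Cov}(G_iG_k,G_j)$, which the rescaled lemma bounds by $N^{o(1)}e_{ij}^2$. These terms, and those with $|k-j|\le M$, sum to at most $N^{1-\theta/2+o(1)}$.

In $\mathbb E[Q_0Q_x]$, the coefficient of $e_{ij}e_{kl}$ is
$$c_{ik}c_{jl}+c_{il}c_{jk}+\mathrm{cum}(G_i,G_j,G_k,G_l).$$
By (A.5) and $2e_{ij}e_{kl}\le e_{ij}^2+e_{kl}^2$, the first two terms sum to at most $(1+2\theta+o(1))^2N\log N$. They contribute at most $b^2\theta+C\theta^2+o(1)$.

If the four indices are more than $M$ apart, the cumulant is at most $Cg^2$ times the sum over four-cycles. A four-cycle together with the edges $ij$ and $kl$ splits into two spanning trees. By Cauchy–Schwarz, these terms sum to at most $Cg^2N\log^3N$ and contribute $C\theta^3$.

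Otherwise we may assume, by symmetry, that $|i-k|\le M$. After adding $c_{ij}c_{kl}+c_{il}c_{kj}$, the cumulant equals both $\mathrm{cum}(G_iG_k,G_j,G_l)$ and $\mathrm{Cov}(G_iG_k,G_jG_l)$. Apply the rescaled lemma to the first expression if $|j-l|\ge CM$, and to the second otherwise. In both cases the cumulant is at most $N^{o(1)}e_{ij}e_{il}e_{jl}$. By Cauchy–Schwarz in $l$, the total is at most
$$N^{1+o(1)}\sum_{N^\theta/2\le|j|,|l|\le2N}\frac{e_{jl}}{|j||l|}\le N^{1-\theta/2+o(1)}.$$
This proves (A.7).

Clip $S_0$ at $\pm g^{-C_*}/2$ and center it. This does not increase the variance, and it changes $S_0$ by $O(g^{11})$ in $L^p$. By (2.1) and (A.2), both (A.6) and (A.7) remain valid. Now multiply by the constant that makes the response $\sqrt{Ng'}$. This constant is at most one. For $C_0$ large enough, it brings the sum in (A.7) below one. ∎

*Proof of Theorem 4.2.* Let $F$ be a bounded centered function of $z_1,\dots,z_{n_0}$ with $a(F)\ne0$. For small $g_0$, the statistic $\sqrt{n_0g_0}\,F/a(F)$ is an $(n_0,g_0)$-detector, because its covariance sum is $O(g_0\log(1/g_0))$. Lemma A.2 then produces $(n_j,g_j)$-detectors for all $j$.

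If $\ell\le3$, then $\kappa<0$. For small $\theta$ we have $g_j=g_0$ and $n_j=N^jn_0$. Hence $J_T\ge cT$ for large $T$, with $c$ depending on $f$. Also $J_T\le CT$ by (A.2). For a fixed $i>g_0^{-10}$, (A.4) shows that all these detectors satisfy $\mathbb E[G_0G_i]\ge g_0/(2i)$. They are uniformly bounded, so $\alpha((i-1)n_j)$ does not tend to zero.

If $\ell\ge4$, then $1/g_{j+1}-1/g_j\le(\kappa+C\theta)\log(n_{j+1}/n_j)$. For $n_j/\theta\le T<n_{j+1}/\theta$, add up $\lfloor T/n_j\rfloor$ consecutive shifts of the $j$th detector. By (A.3) and (A.5),
$$\frac{9\ell}{32}J_T\ge(1-4\theta)Tg_j\ge\frac{(1-4\theta)T}{1/g_0+(\kappa+C\theta)\log T}.$$
Let $T\to\infty$ and then $\theta\to0$. Since $\ell\kappa=2(\ell-4)$, parts 2 and 3 follow. ∎

### A.3 Comparison of channels

A channel takes an input $V$ to an output $Y$ with density $p_V(y)$. For a law of $V$ and a centered $\psi=\psi(V)\in L^2$, put
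$$\mathcal Q=\mathbb E\big[\mathbb E[\psi\mid Y]^2\big]=\int\frac{(\mathbb E[\psi\,p_V(y)])^2}{\mathbb E\,p_V(y)}\,dy.$$
One channel *dominates* another if its $\mathcal Q$ is at least as large for every input law and every $\psi$. Revealing $V$ gives $\mathcal Q=\mathbb E\psi^2$. A $\pm1$-valued bit with mean $\varphi(V)$ gives $\mathcal Q=(\mathbb E[\psi\varphi])^2/(1-(\mathbb E\varphi)^2)$. If a channel is chosen independently at random and the choice is revealed, then $\mathcal Q$ is averaged.

**Lemma A.3.**

1. *Suppose that, given $(B,V_1,\dots,V_n)$, the $Y_j$ are independent outputs of channels with inputs $V_j$, and $B\in L^2$. Replacing the channels by dominating ones does not decrease $\mathbb E[\mathbb E[B\mid Y_1,\dots,Y_n]^2]$.*
2. *Let $p_V(y)=Z_y(1+\lambda x_y(V))$ on a finite set, where $(Z_y)$ is a probability vector, $|x_y|\le\frac14$ and $0<\lambda\le\frac12$. Let $c_\lambda\in[-\frac14,0]$ solve $-2c_\lambda=\lambda(1-c_\lambda^2)$. The following channel dominates. Choose $y$ with probability $(1-c_\lambda^2)\lambda^2Z_y$ and output a bit with mean $c_\lambda+x_y(V)$. With the remaining probability, output nothing.*
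3. *Let the reference measure be a probability measure. Suppose that $\tilde p_V=1+x(V)\Xi(y)$ lies in $[\frac12,\frac32]$ and that $\int(\sqrt{p_V}-\sqrt{\tilde p_V})^2\le\epsilon$ for all inputs. Then*
$$\mathcal Q\le C\|\Xi\|_2^2(\mathbb E[\psi x])^2+C\epsilon\,\mathbb E\psi^2.$$

*Proof.* For part 1, replace one channel at a time. Condition on the other outputs, and take for $\psi$ the centered conditional expectation of $B$ given these outputs and $V_j$.

For part 2, $\mathcal Q=\sum_y\lambda^2Z_y(\mathbb E[\psi x_y])^2/(1+\lambda\mathbb Ex_y)$. Compare term by term, using
$$1-(c_\lambda+x)^2=(1-c_\lambda^2)(1+\lambda x)-x^2.$$

For part 3, fix $y$ and put $R=\sqrt{p_V}-\sqrt{\tilde p_V}$. If $\mathbb Ep_V\ge\frac18$, write $p_V=\tilde p_V+R(\sqrt{p_V}+\sqrt{\tilde p_V})$. Cauchy–Schwarz bounds the integrand of $\mathcal Q$ by $16\,\Xi^2(\mathbb E[\psi x])^2+52\,\mathbb E[\psi^2R^2]$. If $\mathbb Ep_V<\frac18$, then $\mathbb ER^2\ge\frac18$, and the integrand is at most
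$$\mathbb E[\psi^2p_V]\le2\,\mathbb E[\psi^2R^2]+24\,\mathbb E\psi^2\,\mathbb ER^2.$$
Integrate over $y$. ∎

### A.4 The multiscale construction

**Scales.** Let $k_0$ be large. Put $\gamma_k=1/(k+k_0)$ and $M_k=\log(k+k_0)$. Let $K_k$ be the least power of two exceeding $M_k^{20}$, and set $L_0=1$ and $L_{k+1}=K_kL_k$.

A piece has *level* $k$ if its scale lies in $[L_k,L_{k+1})$. Let $m_k$ be the sum of the pieces of level at least $k$. *Level-$k$ units* are obtained by rescaling with $L=L_k$, after which $m_k$ has the law of $m$. We drop the index $k$ when it is clear. From now on, $o(1)$ refers to $k+k_0\to\infty$. A quantity is *negligible* if it is $O(\gamma_k^A)$ for every $A$.

**Flags.** The norm $\|U\|_\sharp=\int e^{\sqrt{|x|}/2}|\hat U(x)|\,dx$ has finite mean, and hence Gaussian tails. Let $\xi'$ be an independent copy of $\xi$, built from variables $U'_{i,n}$. A piece of level $k$ is *flagged* if $\|U_{i,n}\|_\sharp\vee\|U'_{i,n}\|_\sharp>M_k$.

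The scales below one are handled separately. Inside each *cell* $[t-1,t]$, reserve one piece of scale $\frac18$. This writes $\eta_t=V_t+\sigma W_t$, where $0<\sigma<1$ and the $W_t$ are independent standard Gaussian vectors, independent of $(V_t)$. Group the other pieces of scale below one into *bundles*, according to the cell in which their support begins. Flag a bundle if, in either copy, its integral over some cell has norm above $M_0$.

Given the flags, different pieces and bundles remain independent and rotation invariant, and the two copies have the same law. An interval of length at most $L_k/\gamma_k$ meets a flagged piece of level at least $k$ with probability at most
$$C\sum_{j\ge k}(\gamma_k^{-1}+\log K_j)e^{-cM_j^2},$$
which is negligible. When it meets none, the conditional law of these pieces is the Gaussian law conditioned on an event whose complement has negligible probability.

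In level-$k$ units, write $m_k=\zeta+m'$, where $\zeta$ is the sum of the pieces of level $k$. Call $u$ *admissible* on $I$ if it is a possible value of $m'|_I$ when no piece of $m'$ that meets $I$ is flagged.

**Lemma A.4.** *Let $F$ be a bounded invariant functional on a short set $I$, with $\mathbb EF(m_k)=0$. Put $\bar F(u)=\mathbb EF(\zeta+u)$.*

1. *We have $\|\bar F(m')\|_4\le CK^{-1/2}\|F\|_2$. For admissible $u$, $|\bar F(u)|\le CM^2K^{-1/2}\|F\|_2$.*
2. *If $I$ is an interval, then $\|\bar F(m')\|_4\le CK^{-1/2}|a(F)|+CK^{-1}\|F\|_2$.*
3. *Let $I$ be an interval, $t_0\in I$, and let $O$ be Haar distributed on the orthogonal group. For admissible $u$, the density $D_u$ of $(\zeta+Ou)|_I$ with respect to $\zeta|_I$ satisfies*
$$\|D_u-1-|u(t_0)|^2\Xi\|_2\le CM^4/K.$$
*Here $\Xi$ lies in the second chaos, does not depend on $u$, and has $\|\Xi\|_2\le C$.*

*Proof.* Let $\Sigma$ be the sum of $2^{-j/4}\|U\|_\sharp$ over the pieces of scale $2^jK$, $j\ge0$, that meet $I$. It has uniformly Gaussian tails, and $\Sigma\le CM$ when none of these pieces is flagged. For $u=m'|_I$, (A.1) gives $\|u\|_I\le CK^{-1/4}\Sigma$, the norm being that of $\zeta$. On an interval, the identity $u(t)-u(t_0)=(t-t_0)\int_0^1u'(t_0+s(t-t_0))\,ds$ also gives $\|u-u(t_0)\|_I\le CK^{-5/4}\Sigma$.

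The density $D_u$ is the average over $O$ of $\exp(\langle Ou,\zeta\rangle-\|u\|_I^2/2)$. Its odd chaos components vanish. Its second component is quadratic in $u$, and the higher ones have total norm at most $\|u\|_I^4e^{\|u\|_I^2}$. Let $\Xi$ be the second component for $u\equiv e_1$. Then
$$\|D_u-1\|_2\le CK^{-1/2}\Sigma^2e^{C\Sigma^2/\sqrt K},$$
and on an interval,
$$\|D_u-1-|u(t_0)|^2\Xi\|_2\le CK^{-1}(1+\Sigma)^4e^{C\Sigma^2/\sqrt K}.$$
This proves part 3.

By symmetry, $D_u\ge e^{-\|u\|_I^2/2}$. So the law of $m_k|_I$ has density at least $\frac12$ with respect to that of $\zeta|_I$, and $\|F(\zeta)\|_2\le\sqrt2\|F\|_2$. Since $\bar F(u)=\mathbb E[F(\zeta)D_u]$ and $\mathbb E\bar F(m')=0$, part 1 follows.

On an interval we get $\bar F(m')=c_0+c_1|m'(t_0)|^2+R$, where $\|R\|_4\le CK^{-1}\|F\|_2$. Take responses in level-$(k+1)$ units. The left side has response $K^{-1/2}a(F)$, so $|c_1|\le C|a(F)|+CK^{-1/2}\|F\|_2$. This gives part 2. ∎

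**Objects.** At each level $k$ we construct a random collection of closed intervals, called *objects*, with gaps exceeding $5L_k$. Each object comes with an observation, called its *reading*. There are two kinds.

- A *probe* is an interval $I$ of length at most $10L_k$, together with an invariant functional $\varphi$ on $I$ such that $|\varphi|\le\frac12$. Its reading is a conditionally independent bit with mean $\varphi(m_k)$.
- A *defect* is an interval $I$ of any length. Its reading is the orbit of $m_k|_I$ under the orthogonal group.

The *weight* and *size* of a probe are computed in level-$k$ units, under the unconditioned Gaussian law:
$$w(\varphi)=\frac{a(\varphi)^2}{1-(\mathbb E\varphi)^2},\qquad h(\varphi)=\|\varphi-\mathbb E\varphi\|_4^2.$$
Note that $w\le Ch\le C$.

To start, mark each cell that meets a flagged piece or bundle. Mark the other cells independently with probability $\gamma_0^3$. Join marked cells whose gaps are at most $5$. The resulting convex hulls are the objects of level $0$, and all of them are defects.

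At level $k$, join objects whose gaps are at most $5L_{k+1}$ into *clusters*. A cluster is *good* if its convex hull meets no flagged piece of level at least $k$. Each cluster has at most one *successor* at level $k+1$, whose interval is its hull. For its random choices, a cluster uses an independent uniform variable attached to the block $[nL_k,(n+1)L_k)$ that contains its left endpoint. The rules, in level-$k$ units, are as follows.

**(a)** *A good cluster consisting of one or two probes $\varphi_i$.* For signs $y=(y_i)$, put
$$F_y=\prod_i\frac{1+y_i\varphi_i}2,\qquad Z_y=\mathbb EF_y\ge\frac1{16},\qquad\lambda=\frac{M^3}{\sqrt K}\Big(\Big(\sum_ih(\varphi_i)\Big)^{1/2}+\gamma^{10}\Big).$$
Define $x_y$ by $\mathbb E[F_y(\zeta+u)\mid\text{flags}]=Z_y(1+\lambda x_y(u))$. With probability $(1-c_\lambda^2)\lambda^2Z_y$, the successor is the probe $c_\lambda+x_y$, with $x_y$ clipped at $\pm\frac14$.

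**(b)** *A good cluster of diameter at most $210$ that contains a defect.* With probability $K^{-3/2}$, the successor is a defect. With probability $M^7/K$, it is the probe $u\mapsto\min\{\sqrt KM^{-3}|u(t_0)|^2,\frac12\}$, where $t_0$ is the left endpoint.

**(c)** *Any other cluster.* The successor is a defect.

In rules (a) and (b), there is no successor with the remaining probability.

**Lemma A.5.** *Condition on the flags, and regard the readings of a cluster as a channel whose input is the orbit of $m_{k+1}$ on its hull. This channel is dominated by the reading of the random successor.*

*In rule (a), let $w'$ and $h'$ be the expected weight and size of the successor. Up to negligible errors,*
$$w'=\frac1K\Big(\sum_iw(\varphi_i)+\Delta\Big),\qquad h'\le\frac CK\sum_ih(\varphi_i). \tag{A.8}$$
*For one probe, $\Delta=0$ and $h'\le Cw/K+Ch/K^2$. For two probes whose left endpoints are $d$ apart,*
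$$\Delta=-\kappa\,\frac{w(\varphi_1)w(\varphi_2)}d+O\Big(\frac{h(\varphi_1)h(\varphi_2)}{d^{3/2}}\Big). \tag{A.9}$$

*Proof.* By rotation invariance, the law of the readings depends only on the orbit. This settles rule (c).

In rule (b), the readings can be simulated from $\zeta+Ou$. Conditioning on the flags changes its law negligibly in total variation. Clip $\Xi$ at $\pm M^2$, which causes a negligible $L^2$ error. Admissible inputs satisfy $|u(t_0)|^2\le CM^2/\sqrt K$. Lemmas A.4(3) and A.3(3) now give
$$\mathcal Q\le C\big(\mathbb E[\psi|u(t_0)|^2]\big)^2+CM^8K^{-2}\,\mathbb E\psi^2.$$
The possible probe covers the first term, and the possible defect covers the second.

In rule (a), Lemma A.4(1) gives $|x_y|\le\frac14$ on admissible inputs. Domination thus follows from Lemma A.3(2).

Under the Gaussian law, $m'$ is inadmissible with negligible probability, and $\lambda\ge\gamma^{11}$. Hence the new functional equals $c_\lambda+(\bar F_y(m')-Z_y)/(\lambda Z_y)$ up to a negligible $L^4$ error. The factors $\lambda^2$ and $1-c_\lambda^2$ cancel in the expected weight. Up to negligible errors, we obtain
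$$w'=\frac1K\sum_y\frac{a(F_y)^2}{Z_y},\qquad h'\le16\sum_y\|\bar F_y(m')-Z_y\|_4^2.$$
Lemma A.4 gives both bounds on $h'$. For one probe, the first sum is exactly $w(\varphi_1)$.

For two probes, write $(1+y_i\varphi_i)/2=\pi_i(y_i)(1+Y_i)$ with $\mathbb EY_i=0$. Let $\langle\cdot\rangle$ denote the average over $y$ under $\pi_1\otimes\pi_2$. Put $a_i=a(Y_i)$, $a_{12}=a(Y_1Y_2)$ and $\rho=\mathbb E[Y_1Y_2]$. Then $\langle a_i^2\rangle=w(\varphi_i)$ and $1+\rho\ge\frac19$. Moreover, $Y_i$ averages to zero over $y_i$. Expanding the square therefore gives
$$\begin{aligned}\sum_y\frac{a(F_y)^2}{Z_y}&=\Big\langle\frac{(a_1+a_2+a_{12})^2}{1+\rho}\Big\rangle\\ &=w(\varphi_1)+w(\varphi_2)-2\langle a_1a_2\rho\rangle+\Big\langle\frac{(a_{12}-(a_1+a_2)\rho)^2}{1+\rho}\Big\rangle.\end{aligned}$$
By (A.4), the last two terms equal $-2w(\varphi_1)w(\varphi_2)/d$ and $b^2w(\varphi_1)w(\varphi_2)/d$, up to the error in (A.9). ∎

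**Locality.** The *trace* on a block $[nL_k,(n+1)L_k)$ consists of the probes of level $k$ that meet the block and the part of the block covered by defects. Clusters of types (a) and (b) have diameter at most $10L_{k+1}$, and all others are simply replaced by their hulls. Thus a trace of level $k+1$ is determined by the level-$k$ traces, random choices and flagged pieces within $20L_{k+1}$ of its block. By induction, a trace of level $k$ is determined by the choices and the flagged pieces and bundles within $40L_k$.

Deleting all flags of level at least $k$ therefore changes a given trace of level $k$ with negligible probability. After this deletion, the traces form a stationary $100$-dependent sequence. Each block meets a bounded number of objects, with bounded weights and sizes. We may therefore use stationarity and this independence in the expectations below, at negligible cost.

Let $g_k$ and $h_k$ be the expected total weight and size of the level-$k$ probes that start in $[0,L_k)$. Let $p_k$ be the probability that this block meets an object, and $q_k$ the probability that it meets a defect.

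**Lemma A.6.** *Let $\ell\ge5$ and let $k_0$ be large. Then $q_k\le\gamma_k^{5/2}$ for all $k$. For $j=2,3$, an interval of length $K_k^3L_k$ meets at least $j$ probes of level $k$ with probability at most $\gamma_k^{j-o(1)}$. Moreover,*
$$\limsup_{k\to\infty}g_k\log L_k\le1/\kappa.$$

*Proof.* Put $u_k=g_k+10\gamma_k^{3/2}$. We prove by induction that, for a suitable constant $C_1$,
$$q_k\le\gamma_k^{5/2},\quad p_k\le M_k^7\gamma_k,\quad g_k\le\gamma_k,\quad h_k\le C_1u_k,\quad u_{k-1}\le2u_k. \tag{A.10}$$
At level $0$ there are no probes and $p_0=q_0\le C\gamma_0^3$. The last inequality is omitted at that level. Assume (A.10) up to level $k$.

*Several probes.* Distinct probes of level $k$ contain objects of level $k-1$ that are more than $5L_k$ apart. By locality, the probability of $j$ probes in the stated interval is at most $(CK^4p_{k-1})^j$ plus a negligible term. This is at most $\gamma^{j-o(1)}$.

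*Defects.* Suppose that the hull of a cluster of type (c) meets $[0,L_{k+1})$. Within $30L_{k+1}$ of this block, we must find one of the following:

- a flagged piece of level at least $k$;
- three probes;
- a point of a defect and a point of an object, more than $105L_k$ apart.

Otherwise the cluster would be of type (a) or (b). The probability is thus at most $\gamma^{3-o(1)}+CK^2p_kq_k\le\gamma^{3-o(1)}$. Adding the defects from rule (b) gives
$$q_{k+1}\le CK^{-1/2}q_k+\gamma^{3-o(1)}\le\gamma_{k+1}^{5/2}.$$

*Number and size of probes.* Rule (b) produces at most $CM^7\gamma^{5/2}\le\gamma^{12/5}$ probes per new block on average. Rule (a) produces a successor with probability at most $\lambda^2$. Hence
$$p_{k+1}\le q_{k+1}+CM^6h_k+C\gamma^{12/5}\le M_{k+1}^7\gamma_{k+1}.$$
Clusters with two probes contribute at most $\gamma^{2-o(1)}$ to $h_{k+1}$. The bound for a single probe in Lemma A.5 then gives
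$$h_{k+1}\le Cu_k+h_k/4. \tag{A.11}$$
The constant $C$ here does not depend on $C_1$, and we take $C_1=4C$.

*Weight.* Sum (A.8) over the clusters that start in $[0,L_{k+1})$. By stationarity, the expected weights that cross the two ends of this block cancel. Probes and pairs of probes that belong to clusters of types (b) and (c) contribute $O(\gamma^{12/5})$. Therefore
$$g_{k+1}=g_k+\mathbb E\sum\Delta(\varphi_1,\varphi_2)+O(\gamma^{12/5}),$$
where $\varphi_1$ starts in $[0,L_k)$ and $\varphi_2$ lies to its right, with a gap of at most $5L_{k+1}$.

Consider first the pairs whose blocks are more than $100$ apart. By independence and (A.9), they contribute $-\kappa g_k^2\log K+O(h_k^2)$.

For the remaining pairs, which exist only if $k\ge1$, use $|\Delta|\le Ch(\varphi_1)h(\varphi_2)$ and go back one level. A parent cluster of type (b) contributes $O(\gamma^{12/5})$. Two parents of type (a) make independent choices and are more than $5K_{k-1}$ old blocks apart. There are $O(K_{k-1}^2)$ possible pairs of old blocks, and (A.8) supplies the factor $CK_{k-1}^{-2}$. These pairs thus contribute $O(h_{k-1}^2)$.

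By (A.10), we have shown that
$$g_{k+1}=g_k-\kappa g_k^2\log K_k+O(g_k^2+\gamma_k^{12/5}). \tag{A.12}$$
Here $\kappa>0$, $\log K_k$ is large, and $g\mapsto g-\kappa g^2\log K_k$ increases on $[0,\gamma_k]$. Hence $g_{k+1}\le\gamma_k-\gamma_k^2\le\gamma_{k+1}$. Also $|g_{k+1}-g_k|\le\gamma_k^{3/2}$, so $u_k\le2u_{k+1}$. Now (A.11) gives $h_{k+1}\le C_1u_{k+1}$, which completes the induction.

Finally, fix $0<\kappa'<\kappa$, and note that $\log L_k=k^{1+o(1)}$. Let $k$ be large. If $g_k\ge1/(2\kappa'\log L_k)$, then (A.12) gives $1/g_{k+1}\ge1/g_k+\kappa'\log K_k$. Otherwise it gives $1/g_{k+1}\ge\kappa'\log L_{k+1}$. Thus $1/g_k-\kappa'\log L_k$ is bounded below, and the last claim follows. ∎

### A.5 Proof of Theorem 4.3

Fix $k_0$ as in Lemma A.6.

**Step 1: the choice of $\delta_\ell$.** A cell that meets no flagged piece or bundle has $|V_t|\le CM_0$. Let $\psi_y$ be the rotation average of the density of $\mathcal N(y,\sigma^2\mathbf I_\ell)$ with respect to $\mathcal N(0,\mathbf I_\ell)$. Given $V_t=y$, the observation $z_t$ has density $\mathbb E[\psi_y(\eta_0)\mid z_0]$ with respect to the law of $z_0$.

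The functions $\psi_y$ with $|y|\le CM_0$ form a compact set of radial functions in Gaussian $L^2$. By uniqueness of Laplace transforms, the functions $e^{-s|\cdot|^2}$, $0\le s\le1$, span a dense subspace of the radial functions. Conditional expectation is a contraction. Hence the densities above tend to one in $L^2$, uniformly in $|y|\le CM_0$, as $\delta(f)\to0$.

Apply Lemma A.3(3) with $\Xi=0$. It gives $\delta_\ell>0$ such that, for $\delta(f)\le\delta_\ell$, the observation in such a cell is dominated by revealing $|V_t|$ with probability $\gamma_0^3$.

**Step 2: propagation.** Let $A$ be a finite set of times. Call a defect of level $0$ *live* if it contains a marked cell $[t-1,t]$ with $t\in A$. Call a successor live if its cluster contains a live object. Every live object contains a cell of $A$.

Let $\mathcal G_k$ be generated by the flags, the random choices that produce level $k$, and the readings of the live objects of level $k$. We claim that, if $B\in L^2$ is a function of $m_k$, then
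$$\mathbb E\big[\mathbb E[B\mid z_A]^2\big]\le\mathbb E\big[\mathbb E[B\mid\mathcal G_0]^2\big]\le\dots\le\mathbb E\big[\mathbb E[B\mid\mathcal G_k]^2\big]. \tag{A.13}$$
First reveal the flags. Given these, the random choices are independent of the pieces. By Step 1 and Lemma A.3(1), we may replace $z_A$ by the values $|V_t|$ in the marked cells of $A$. Different defects meet different bundles, so these values can be simulated from the readings of the live defects. This proves the first inequality.

At level $j<k$, add the readings of all objects in the clusters that contain a live object. Distinct clusters meet distinct pieces of level $j$. They are therefore conditionally independent given the pieces of higher level. Lemmas A.5 and A.3(1) give the next inequality.

**Step 3: Fisher information.** Take $A=\{1,\dots,T\}$, and choose $k$ with $L_{k+1}\le T<L_{k+2}$. In level-$k$ units, let $I=[-10,T/L_k+10]$, and let $B=B_I$ be the variable (A.2) for $m_k$. Then $\|B\|_4\le\gamma_k^{-o(1)}$. Shifting $m_k$ shifts $\xi$ by the same amount, so (A.3) gives
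$$\frac{9\ell}{32}\,\frac{J_T}{L_k}=\mathbb E\big[\mathbb E[B\mid z_A]^2\big].$$

We estimate the last term of (A.13). The event that $I$ meets a flagged piece of level at least $k$ contributes negligibly, by Cauchy–Schwarz. Outside this event, the conditional law of $m_k|_I$ is negligibly different from the Gaussian law, and there are three cases.

- If there is no live object, the contribution is negligible.
- If the only live object is a probe $\varphi$, then (A.2) shows that the contribution is $w(\varphi)$, up to a negligible error.
- Otherwise, $I$ meets a defect or two probes. By Lemma A.6, this case contributes at most $\gamma_k^{2-o(1)}$.

Consequently,
$$\frac{9\ell}{32}J_T\le(T+CL_k)g_k+L_k\gamma_k^{2-o(1)}.$$
We have $L_k=o(T)$, $\log L_k\sim\log T$ and $\gamma_k=(\log T)^{-1+o(1)}$. By Lemma A.6, the right side is at most $(1+o(1))T/(\kappa\log T)$. Theorem 4.2(3) gives the matching lower bound.

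**Step 4: absolute regularity.** Take $A=A_-\cup A_+$ as in Section 2, and let $B$ be an independent fair sign. Generate the observations in $A_-$ from $\xi$. Generate those in $A_+$ from $\xi$ if $B=1$, and from $\xi'$ if $B=-1$. The total variation distance in the definition of $\beta(n)$ then equals $\mathbb E|\mathbb E[B\mid z_A]|$.

Say that a *crossing* occurs if a defect of level $0$ contains marked cells from both sides, or if a cluster contains live objects from both sides. Until a crossing occurs, each live object belongs to one side and takes its reading from the copy used by that side.

Given the flags, the two copies have the same law. Each piece or bundle that is being integrated out meets at most one cluster or initial defect. Hence the conditional independence in Step 2 still holds, and the channels do not depend on $B$. We may therefore propagate as in (A.13) until a crossing occurs, and use $|B|\le1$ afterwards.

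At a high enough level there is at most one live object. If no crossing has occurred, its reading is independent of $B$. It follows that
$$\mathbb E\big[\mathbb E[B\mid z_A]^2\big]\le\mathbb P(\text{a crossing occurs}).$$

Let $k_n$ be the largest $k$ with $10L_k<n-1$. The hull involved in a crossing contains $[0,n-1]$. If a crossing occurs before level $k_n$, rule (c) forces a defect of level $k_n$ to contain the origin. If the first crossing occurs at level $k\ge k_n$, then a defect or two probes lie within $30L_{k+1}$ of the origin. By Lemma A.6, uniformly in $A_-$ and $A_+$,
$$\mathbb P(\text{a crossing occurs})\le\sum_{k\ge k_n}\gamma_k^{2-o(1)}=(\log n)^{-1+o(1)}.$$
Taking square roots gives the bound on $\beta(n)$. ∎
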